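# Longer Rankings Make Privacy Cheaper Only When the Queries Are Public

Claude

*Autonomous unpublished manuscript*

## Abstract

A rater who ranks $K$ responses tells a reward model more than a rater who compares two, and also has more to hide. We ask what this does to the cost of differential privacy in offline reinforcement learning from human feedback (RLHF). For linear rewards, Plackett–Luce rankings and arbitrary queries, we determine the minimax suboptimality up to logarithmic factors, for every sample size $n$, dimension $d$ and ranking length $K$.

The answer depends on what is protected. If prompts and responses are private along with the rankings, the privacy term is $d^{1/4}/\sqrt{\epsilon n}$ for every $K$, and $\sqrt{d/(\epsilon n)}$ under pure privacy. If only the rankings are private, the term for large $n$ is $(1+d/K)^{1/4}/\sqrt{\epsilon n}$, under both pure and approximate privacy. Rankings of length $d$ therefore remove the polynomial dependence on the dimension, even when no two raters see similar queries.

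## 1 Introduction

The paper *Aligning With Human Values Without Revealing Human Judgements*, cited below as [AHV], makes the pessimistic RLHF algorithm of Zhu et al. (2023) differentially private. From $n$ rankings and $d$-dimensional features it learns a policy whose suboptimality is

$$\widetilde O\left(\sqrt{\frac dn}+\frac{d^{1/4}}{\sqrt{\epsilon n}}\right)\tag{1}$$

times a coverage coefficient. The queries, meaning the prompts and the candidate responses, may be arbitrary, and their covariance may be singular. For constant $\epsilon$ the first term dominates, so privacy appears to be free.

That analysis allows rankings of length $K$, but it treats $K$ as a constant and prescribes noise that grows polynomially with $K$. Yet whoever collects the data gets to choose $K$. Should they ask for longer rankings?

Without privacy, longer rankings reduce the error. With privacy, one might hope for the gain familiar from user-level privacy, where many samples per user make the users' statistics cluster around a common mean. That argument does not apply here. Each rater sees a different query, so the raters' statistics stay far apart however large $K$ is.

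We show that the gain is nevertheless available when the queries are public. When they are private, no algorithm obtains it.

### 1.1 Our Results

We say *record privacy* for the notion used in [AHV], which protects a query together with its ranking. We say *judgement privacy*, also known as label privacy, when only the ranking is protected. The informal statements below assume $n\ge d^2/\epsilon$ and bounded coverage of an optimal policy, and they omit logarithms. Section 4 covers all $n$.

**Public queries.** Here the privacy term shrinks as rankings get longer.

**Theorem 1.1.** *(Informal) Under judgement privacy, pure or approximate, the minimax suboptimality is*

$$\sqrt{\frac d{nK}}+\frac{(1+d/K)^{1/4}}{\sqrt{\epsilon n}}.$$

*For $\delta>0$, the reward model is computed by solving $O(\log K)$ convex programs.*

**Private queries.** Here the privacy term does not depend on $K$.

**Theorem 1.2.** *(Informal) Under record privacy, the minimax suboptimality is*

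$$\sqrt{\frac d{nK}}+\frac{d^{1/4}}{\sqrt{\epsilon n}}\quad\text{if }\delta>0,\qquad\qquad\sqrt{\frac d{\epsilon n}}\quad\text{if }\delta=0.$$

Thus the second term of (1) is optimal for every $K$, and approximate record privacy stops being free at $K\approx\epsilon\sqrt d$. For constant $\epsilon$, the number of raters needed for a small suboptimality $\beta$ is $\beta^{-2}$ times the following factor.

| Guarantee | Factor | Longer rankings help until |
|---|---|---|
| Judgement privacy, $\delta\ge0$ | $d/K+1$ | $K\approx d$ |
| Record privacy, $\delta>0$ | $d/K+\sqrt d$ | $K\approx\sqrt d$ |
| Record privacy, $\delta=0$ | $d$ | no gain |

The first two rows agree for pairwise comparisons and differ by $\sqrt d$ for long rankings.

**General MDPs.** The same rates hold when raters rank $K$ trajectories (Section 5).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_M^2=u^\top Mu$. Throughout, $n,K\ge2$, $0<\epsilon\le1$, $0\le\delta\le1/(4n)$ and $0<\eta\le1/2$. We set $\iota=\log(2ndK/\eta)$. The symbols $O$, $\lesssim$ and $\gtrsim$ hide constants that depend only on the bound $B$ below. A tilde also hides powers of $\iota$ and, when $\delta>0$, of $\log(1/\delta)$.

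**Assumption 2.1.** The reward of action $a$ in state $s$ is $\langle\theta^*,\phi(s,a)\rangle$. The map $\phi$ is known, $\|\phi\|\le1/2$, and $\theta^*\in\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$, where $B\ge1$.

A general feature bound can be absorbed into $B$ by rescaling.

**Learning from rankings.** Rater $i\in[n]$ receives a query consisting of a state and $K$ actions, with features $\phi_{i1},\dots,\phi_{iK}$. The queries are arbitrary and non-random. The rater adds independent standard Gumbel variables to the $K$ rewards and reports their order, independently of the other raters. This is the Plackett–Luce model. Define

$$x_{ijk}=\phi_{ij}-\phi_{ik},\qquad\Sigma_i=\binom K2^{-1}\sum_{j<k}x_{ijk}x_{ijk}^\top,\qquad\Sigma=\frac1n\sum_i\Sigma_i .$$

The matrix $\Sigma$ is the data covariance of [AHV]. We abbreviate $|u|_i=\|u\|_{\Sigma_i}$. Since $\operatorname{tr}\Sigma_i\le1$, we have $|u|_i\le\|u\|$.

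**Contextual bandits.** Each state has its own action set, and we assume that maxima over policies are attained. Given a known state distribution $\rho$ and reference vector $v$, let

$$\mu(\pi)=\mathbb E_{s\sim\rho}\,\phi(s,\pi(s))-v,\qquad V(\pi)=\langle\theta^*,\mu(\pi)\rangle,\qquad\mathrm{SubOpt}(\hat\pi)=\max_\pi V(\pi)-V(\hat\pi).$$

The coverage coefficient of $\pi$ is $\mathcal C_\lambda(\pi)=\|(\Sigma+\lambda I)^{-1/2}\mu(\pi)\|$, and $\mathcal C_0=\sup_{\lambda>0}\mathcal C_\lambda$. (The theorem statements of [AHV] print the exponent $-1$. Its proof uses $-1/2$.)

### 2.1 Differential Privacy

**Definition 2.2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(\mathcal D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ and all neighbouring datasets $\mathcal D,\mathcal D'$. For *record privacy*, neighbours differ in one rater's query and ranking. For *judgement privacy*, they have the same queries and differ in one rater's entire ranking.

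**Definition 2.3.** The minimax suboptimalities $\mathfrak R_{\rm jud}$ and $\mathfrak R_{\rm rec}$ are $\inf_{\mathcal A}\sup\mathbb E\,\mathrm{SubOpt}(\mathcal A(\mathcal D))$. The infimum is over algorithms with the respective guarantee. The supremum is over bandits, queries and parameters $\theta^*$ for which some optimal policy has $\mathcal C_0\le1$.

We use the following consequence of Bun and Steinke (2016).

**Fact 2.4.** *Suppose $N$ adaptively chosen vectors are released with spherical Gaussian noise. If each standard deviation is $\kappa_N=\sqrt{8N\log(1/\delta)}/\epsilon$ times a bound on that vector's Euclidean sensitivity, then the releases together are $(\epsilon,\delta)$-private.*

## 3 Related Work

**Learning from rankings:** Hajek et al. (2014) show that longer rankings reduce the error in the tabular Plackett–Luce model, and that breaking them into pairs retains this gain. With linear features, the offline bounds of Zhu et al. (2023) grow with $K$, while Lee et al. (2025) obtain an improvement with $K$ in an online model. The non-private term in our rates is therefore expected. Our contribution is the privacy terms.

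**Private RLHF:** The closest work is [AHV], which proves upper bounds for constant $K$. Chowdhury et al. (2024) study label-private reward estimation, mainly from pairs. Zhang et al. (2025) gain from many comparisons per user, but assume identically distributed queries with a nonsingular covariance, and their $K$-wise bound has a factor $K^2$. Cho and Sun (2026) give upper and lower bounds for record-private, KL-regularized RLHF from pairs. Chen et al. (2026) release lists under local privacy. To our knowledge, no earlier work determines how the cost of central privacy depends on $K$.

**Techniques:** Algorithm 1 combines four known ideas:

- output perturbation (Chaudhuri et al., 2011);
- Lipschitz extensions of losses (see Asi et al., 2024);
- Lepski's (1990) selection rule;
- clipping around a private centre (Karwa and Vadhan, 2018; Levy et al., 2021).

The new step is to build a different centre for each rater from a few shared releases, and to bound the total error of the centres that are wrong.

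Algorithm 2 applies the conversion of robustness to privacy (Hopkins et al., 2023; Asi et al., 2023) at many scales. The lower bounds use the private Assouad method (Acharya et al., 2021) and fingerprinting codes (Tardos, 2008; Bun et al., 2014), padded with constant columns as in Dwork et al. (2014). The exponent $2/3$ in (4) below also arises for smooth generalized linear models (Arora et al., 2022).

## 4 Private Rankings in Contextual Bandits

We break each ranking into all of its pairs. Let $y_{ijk}=1$ if rater $i$ places $j$ above $k$, and $y_{ijk}=-1$ otherwise. Rater $i$ has the loss

$$\ell_i(\theta)=\binom K2^{-1}\sum_{j<k}\log\left(1+e^{-y_{ijk}\langle\theta,x_{ijk}\rangle}\right)=\psi_i(\theta)-\langle T_i,\theta\rangle,\tag{2}$$

where

$$\psi_i(\theta)=\binom K2^{-1}\sum_{j<k}\log\left(2\cosh\frac{\langle\theta,x_{ijk}\rangle}2\right),\qquad T_i=\binom K2^{-1}\sum_{j<k}\frac{y_{ijk}\,x_{ijk}}2 .$$

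The ranking enters only through $T_i$, which weights each feature vector by its centred Borda score. The non-private part of all our squared rates is

$$\lambda_0=\min\left\{\frac d{nK},\frac1{\sqrt{nK}}\right\}.\tag{3}$$

### 4.1 Public Queries

In this subsection $\lambda$ denotes

$$\lambda_{\rm jud}=\lambda_0+\frac1{\epsilon n}+\min\left\{\frac{\sqrt d}{\epsilon n\sqrt K},\ \left(\epsilon n\sqrt K\right)^{-2/3}\right\}.\tag{4}$$

Each $T_i$ lies within about $K^{-1/2}$ of its own mean $\nabla\psi_i(\theta^*)$. If we knew these means, we could clip around them and release $\sum_iT_i$ with noise of order $K^{-1/2}/\epsilon$ per coordinate. We cannot learn all of them privately, because some directions are seen by very few raters.

Algorithm 1 instead releases one estimate for each accuracy $r$. That estimate is $r$-accurate for all but about $n\lambda/r^2$ raters. Each rater is assigned the finest estimate that agrees with the coarser ones on that rater's own query. The raters that fail at scale $r$ then have error $O(r)$, so each scale contributes about $n\lambda$ to the total squared error.

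For $r>0$, define the convex, $r$-Lipschitz function

$$\ell_i^r(\theta)=\min_{\vartheta\in\Theta_B}\big\{\ell_i(\vartheta)+r\|\theta-\vartheta\|\big\}.$$

Let $\mathrm{clip}_c$ denote projection onto the Euclidean ball of radius $c$.

---

**Algorithm 1** Clipping around rater-specific centres ($\delta>0$)

1. Set $\tau=\sqrt{6\iota/K}$. Let $J\ge0$ be the least integer with $2^J\cdot4\tau\ge B$. Set $r_j=2^{J-j}\cdot4\tau$, $\kappa=\kappa_{J+1}$, $\alpha=6\kappa\sqrt\iota$ and $\tilde\theta_0=0$. Draw independent $g,g_1,\dots,g_J\sim\mathcal N(0,I)$.
2. For $j=1,\dots,J$, compute
$$\theta_j=\arg\min_{\theta\in\Theta_B}\sum_i\ell_i^{r_j}(\theta)+\frac\alpha2\|\theta\|^2,\qquad\tilde\theta_j=\theta_j+\frac{r_j}{3\sqrt\iota}\,g_j .$$
3. For each $i$, set $p_i=\tilde\theta_j$ for the largest $j\in\{0,\dots,J\}$ such that $|\tilde\theta_l-\tilde\theta_{l-1}|_i\le6r_l$ for all $1\le l\le j$.
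4. Set $\widetilde T=\sum_i\big[\nabla\psi_i(p_i)+\mathrm{clip}_{3\tau}\big(T_i-\nabla\psi_i(p_i)\big)\big]+6\tau\kappa\,g$.
5. Let $\mathcal V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. **Return** a minimizer $\hat\theta$ of $\sum_i\psi_i(\theta)-\langle\widetilde T,\theta\rangle$ over $\Theta_B\cap\mathcal V$.

---

**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-judgement private. If $\lambda\le1$, then with probability $1-O(\eta)$,*

$$\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\iota^2\sqrt{\log(1/\delta)}\;\lambda .$$

Sections A.2 and A.3 contain the proof.

For pure privacy we replace the convex programs by exponential mechanisms. Let $\mathcal N_r\subseteq\Theta_B$ be a smallest $r$-cover of $\Theta_B$ in the seminorm $\max_i|\cdot|_i$. It depends only on the queries. Definition A.6 specifies a concentration property of the rankings, which we call being *$r$-typical for $\theta$*.

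---

**Algorithm 2** Exponential mechanisms at many scales ($\delta=0$)

1. Set $r_j=2^{-j}B$. Let $J\ge0$ be the least integer with $r_J\le\sqrt\lambda$.
2. For $0\le j\le J$ and $c\in\mathcal N_{r_j}$, let $s_j(c)$ be the least number of rankings that must be changed to make the data $r_j$-typical for some $\theta\in\Theta_B$ with $\max_i|\theta-c|_i\le r_j$.
3. Draw each $c_j\in\mathcal N_{r_j}$ with probability proportional to $\exp\big(-\epsilon s_j(c_j)/(2J+2)\big)$.
4. **Return** a minimizer $\hat\theta\in\Theta_B$ of $\max_j\,r_j^2\,\#\{i:|c_j-\theta|_i>4r_j\}$.

---

**Theorem 4.2.** *If $\lambda\le1$, Algorithm 2 is $(\epsilon,0)$-judgement private, and $\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\iota^{7/2}\lambda$ with probability $1-O(\eta)$.*

Sections A.2 and A.4 contain the proof. Either estimate is turned into a policy by the usual pessimistic rule.

---

**Algorithm 3** Pessimistic policy

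**Input:** an estimate $\hat\theta$, a positive definite matrix $M$ and a radius $F$.

**Return** $\hat\pi\in\arg\max_\pi\ \langle\hat\theta,\mu(\pi)\rangle-F\|\mu(\pi)\|_{M^{-1}}$.

---

**Theorem 4.3.** *Let $\lambda=\lambda_{\rm jud}\le1$. Run Algorithm 3 on the output of Algorithm 1 or 2, with $M=\Sigma+\lambda I$ and a suitable $F=\widetilde O(\sqrt\lambda)$. With probability $1-O(\eta)$,*

$$V(\pi)-V(\hat\pi)\le\widetilde O(\sqrt\lambda)\,\mathcal C_\lambda(\pi)\qquad\text{for every policy }\pi.\tag{5}$$

*For all values of the parameters, including $\delta=0$,*

$$\min\{1,\lambda_{\rm jud}\}\lesssim\mathfrak R_{\rm jud}^2\le\widetilde O\big(\min\{1,\lambda_{\rm jud}\}\big).$$

Sections A.5 and A.6 contain the proof.

### 4.2 Private Queries

Now let $\lambda$ denote

$$\lambda_{\rm rec}=\lambda_0+\frac{\sqrt d}{\epsilon n}\quad\text{if }\delta>0,\qquad\qquad\lambda_{\rm rec}=\lambda_0+\frac d{\epsilon n}\quad\text{if }\delta=0.$$

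The upper bound follows the plan of [AHV], which releases a reward estimate and a noisy covariance. With the loss (2), standard mechanisms need no factor that grows with $K$.

**Theorem 4.4.** *If $\lambda=\lambda_{\rm rec}\le1$, there is an $(\epsilon,\delta)$-record private algorithm whose output $(\hat\theta,M)$ satisfies, with probability $1-O(\eta)$,*

$$M\succeq\Sigma+\lambda I\qquad\text{and}\qquad\|\hat\theta-\theta^*\|_M^2=\widetilde O(\lambda).$$

*On this event, Algorithm 3 with a suitable $F=\widetilde O(\sqrt\lambda)$ satisfies (5).*

**Theorem 4.5.** *For all values of the parameters,*

$$\min\{1,\lambda_{\rm rec}\}\lesssim\mathfrak R_{\rm rec}^2\le\widetilde O\big(\min\{1,\lambda_{\rm rec}\}\big).$$

Section B contains both proofs. The instances that force the privacy term all give the same rewards to the ranked responses. The average of the better responses is an optimal action and is well covered, but imitating it would expose the queries. This part of the lower bound would hold even if raters reported exact rewards.

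## 5 Private Rankings in General MDPs

Consider an MDP with horizon $H$, known transitions and a known initial distribution. A query now consists of $K$ trajectories, ranked by the Plackett–Luce model applied to their total rewards. Give a trajectory the feature vector $\Phi=\frac1H\sum_h\phi(s_h,a_h)$. Form $\Sigma$ from these vectors, and set $\mu(\pi)=\mathbb E_\pi\Phi-v$ and $V(\pi)=\langle H\theta^*,\mu(\pi)\rangle$.

**Theorem 5.1.** *The policy guarantees and minimax rates of Theorems 4.3–4.5 hold for trajectory rankings, with constants that depend only on $HB$.*

Section C contains the proof.

## 6 Conclusion and Open Problems

When the queries are public, longer rankings reduce the cost of privacy until its polynomial dependence on the dimension disappears. When the queries are private, longer rankings reduce only the statistical error. These are worst-case statements, and particular query sets can be easier.

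Three questions remain.

1. Algorithm 2 is not computationally efficient. Can its rate be reached in polynomial time?
2. Our constants grow exponentially with $B$, as do those of [AHV]. What is the right dependence on $B$?
3. Which of the logarithmic factors are necessary?

## A Proofs for Public Queries

In the upper bounds we assume $\lambda\le1$ and write

$$S=n\Sigma,\qquad\Lambda=n\lambda,\qquad\bar d=\min\{d,1/\lambda\}\ge1 .$$

Checking each branch of the minima in (3) and (4) gives

$$\frac{\bar d}K\le\Lambda,\qquad\frac1\epsilon\le\Lambda,\qquad\frac{\sqrt{\bar d/K}}\epsilon\le\Lambda.\tag{6}$$

The first inequality uses only $\lambda\ge\lambda_0$.

### A.1 Basic Properties of $\ell_i$ and $T_i$

Let $\xi_i=T_i-\nabla\psi_i(\theta^*)$, $\xi=\sum_i\xi_i$ and $\gamma=1/(2+e^B+e^{-B})$. Each $\ell_i$ is convex and $1$-Lipschitz. Differentiating twice shows that $0\preceq\nabla^2\psi_i\preceq\frac14\Sigma_i$ everywhere and that $\nabla^2\psi_i\succeq\gamma\Sigma_i$ on $\Theta_B$. Hence, for all $\theta,\theta',u$,

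$$|\langle\nabla\psi_i(\theta')-\nabla\psi_i(\theta),u\rangle|\le\tfrac14|\theta'-\theta|_i\,|u|_i ,\tag{7}$$

and whenever $\theta^*+u\in\Theta_B$,

$$\ell_i(\theta^*+u)-\ell_i(\theta^*)\ge-\langle\xi_i,u\rangle+\tfrac\gamma2|u|_i^2 .\tag{8}$$

**Lemma A.1.** *For every $u$, $\ \mathbb E\exp\langle\xi_i,u\rangle\le\exp\big(|u|_i^2/(2K)\big)$.*

*Proof.* A difference of two independent Gumbel variables is logistic. So $\mathbb Ey_{ijk}=\tanh(\langle\theta^*,x_{ijk}\rangle/2)$, and $\mathbb E\xi_i=0$. Changing the $j$th Gumbel variable changes $\langle T_i,u\rangle$ by at most $b_j=\binom K2^{-1}\sum_{k\ne j}|\langle x_{ijk},u\rangle|$. By Cauchy–Schwarz,

$$\sum_jb_j^2\le\binom K2^{-2}(K-1)\cdot2\binom K2|u|_i^2=\frac4K|u|_i^2 .$$

The bounded differences inequality bounds the moment generating function by $\exp(\sum_jb_j^2/8)$. ∎

The next lemma is a simple form of the inequality of Hsu et al. (2012).

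**Lemma A.2.** *Suppose $\mathbb Ee^{\langle z,u\rangle}\le e^{u^\top Au/2}$ for all $u$, where $0\preceq A\preceq I$. Then $\|z\|^2\le2\operatorname{tr}A+4t$ with probability at least $1-e^{-t}$.*

*Proof.* Averaging over $u\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|z\|^2/4}\le\det(I-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}$. Apply Markov's inequality. ∎

Apply Lemma A.2 to $\sqrt K\xi_i$ and to $\sqrt{K/n}\,\xi$. With probability $1-O(\eta)$,

$$\max_i\|\xi_i\|\le\tau\qquad\text{and}\qquad\|\xi\|\le\tau\sqrt n.\tag{9}$$

**Lemma A.3.** *Fix $w\in[-1,1]^n$ and $\beta,t>0$. With probability at least $1-e^{-t}$, every $\Delta\in\mathbb R^d$ satisfies*

$$\Big(\sum_iw_i\langle\xi_i,\Delta\rangle\Big)^2\le\frac{2\min\{d,\|w\|^2/\beta\}+4t}K\Big(\sum_iw_i^2|\Delta|_i^2+\beta\|\Delta\|^2\Big).$$

*For $\beta=\Lambda$, the minimum is at most $\bar d$.*

*Proof.* Let $S_w=\sum_iw_i^2\Sigma_i$ and $Q=S_w+\beta I$. By Lemma A.1, the vector $z=\sqrt KQ^{-1/2}\sum_iw_i\xi_i$ satisfies the hypothesis of Lemma A.2 with $A=Q^{-1/2}S_wQ^{-1/2}$. Here $\operatorname{tr}A\le\min\{d,\|w\|^2/\beta\}$. Conclude by Cauchy–Schwarz. ∎

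### A.2 Privacy of Algorithms 1 and 2

Let $f,f'$ be the objectives in step 2 of Algorithm 1 on neighbouring datasets, with minimizers $\theta,\theta'$. Both are $\alpha$-strongly convex, and $f-f'$ is $2r_j$-Lipschitz. Thus

$$\alpha\|\theta-\theta'\|^2\le(f-f')(\theta')-(f-f')(\theta)\le2r_j\|\theta-\theta'\|.$$

The sensitivity is therefore at most $2r_j/\alpha$. The noise level $r_j/(3\sqrt\iota)$ is $\kappa$ times this bound.

The centres $p_i$ depend only on the queries and the released vectors $\tilde\theta_j$. Given these, the sum in step 4 has sensitivity at most $6\tau$. Fact 2.4 covers the $J+1$ releases, and step 5 is post-processing.

In Algorithm 2, each score is the Hamming distance from the list of rankings to a set determined by the queries. That set is nonempty by Lemma A.7 below. The scores thus have sensitivity $1$, and each of the $J+1$ exponential mechanisms is $\epsilon/(J+1)$-private. ∎

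### A.3 Estimation Error of Algorithm 1

Put $\Gamma=\iota\sqrt{\log(1/\delta)}\,\Lambda$. Since $J+1\lesssim\log K\le\iota$, (6) gives $\alpha\lesssim\Gamma$.

**Lemma A.4.** *With probability $1-O(\eta)$, every $1\le j\le J$ satisfies $\#\{i:|\theta_j-\theta^*|_i>r_j\}\lesssim\Gamma/r_j^2$.*

*Proof.* Work on the event (9). Fix $r=r_j$, so that $4\tau\le r<B$. Define the non-random functions

$$h_i(\Delta)=\min_{u\in\mathbb R^d}\Big\{\frac\gamma2|u|_i^2+\frac r2\|\Delta-u\|\Big\},\qquad h=\sum_ih_i .$$

If $|\Delta|_i>r$, then every $u$ has $|u|_i\ge r/2$ or $\|\Delta-u\|\ge r/2$, so $h_i(\Delta)\ge\gamma r^2/8$. It therefore suffices to show that $h(\Delta_j)\lesssim\Gamma$, where $\Delta_j=\theta_j-\theta^*$.

By (8) and $\|\xi_i\|\le r/4$,

$$\ell_i^r(\theta^*+\Delta)-\ell_i(\theta^*)\ge h_i(\Delta)-\langle\xi_i,\Delta\rangle.$$

Also $\ell_i^r(\theta^*)\le\ell_i(\theta^*)$. Comparing the objective at $\theta_j$ and at $\theta^*$ gives $h(\Delta_j)-\langle\xi,\Delta_j\rangle\le\alpha B^2/2$. It remains to prove

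$$\sup_{\|\Delta\|\le2B}\Big\{\langle\xi,\Delta\rangle-\tfrac12h(\Delta)\Big\}\lesssim\iota\min\Big\{\frac dK,\sqrt{\frac nK}\Big\}=\iota n\lambda_0 .\tag{10}$$

The bound by $\iota\sqrt{n/K}$ follows from (9) and $h\ge0$.

For the other bound, fix $\Delta$ and let $u_i$ attain the minimum in $h_i(\Delta)$. Since $\|\xi_i\|\le r/4$,

$$\langle\xi,\Delta\rangle-\tfrac12h(\Delta)\le X_\Delta:=\sum_i\Big(\langle\xi_i,u_i\rangle-\frac\gamma4|u_i|_i^2\Big).$$

The $u_i$ are non-random, so Lemma A.1 gives $\mathbb Ee^{\gamma KX_\Delta/2}\le1$. Hence $X_\Delta>2t/(\gamma K)$ has probability at most $e^{-t}$.

Take a union bound over the $J$ scales and over a $1/(nK)$-net of the ball $\|\Delta\|\le2B$. This requires only $t\lesssim d\iota$. The function inside the supremum in (10) is $nB$-Lipschitz, so passing from the net to the ball costs $B/K$. ∎

**Lemma A.5.** *With probability $1-O(\eta)$ there is a set $\mathcal I\subseteq[n]$ such that no rater outside $\mathcal I$ is clipped in step 4, and*

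$$|\mathcal I|\lesssim K\Gamma/\iota,\qquad\sum_{i\in\mathcal I}|p_i-\theta^*|_i^2\lesssim\iota\Gamma .$$

*Proof.* By Lemma A.2, with probability $1-O(\eta)$ we have $|g_j|_i^2\le6\iota$ for all $i,j$. Then $|\tilde\theta_j-\theta_j|_i\le r_j$. Assume also (9) and the event of Lemma A.4.

Let $j_i\in\{0,\dots,J\}$ be the largest index such that $|\theta_l-\theta^*|_i\le r_l$ for all $1\le l\le j_i$. Then $|\tilde\theta_l-\theta^*|_i\le2r_l$ for $0\le l\le j_i$, where the case $l=0$ uses $r_0\ge B$. So the tests of step 3 pass up to $j_i$. Each further accepted index $l$ moves the centre by at most $6r_l$ in $|\cdot|_i$. Hence $|p_i-\theta^*|_i\le8r_{j_i}$.

Let $\mathcal I=\{i:j_i<J\}$. For $i\notin\mathcal I$ we have $p_i=\tilde\theta_J$ and $|p_i-\theta^*|_i\le2r_J=8\tau$. By (7) and (9), $\|T_i-\nabla\psi_i(p_i)\|\le3\tau$, so rater $i$ is not clipped.

By Lemma A.4, at most $O(\Gamma/r_j^2)$ raters have $j_i=j-1$, and each of them has $|p_i-\theta^*|_i\le16r_j$. Summing over $j$ gives both bounds, since $r_J^2=96\iota/K$. ∎

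*Proof of the error bound in Theorem 4.1.* Let $P$ be the orthogonal projection onto $\mathcal V$. Put $\bar\theta=P\theta^*$ and $\Delta=\hat\theta-\bar\theta\in\mathcal V$. The definition of $\mathcal V$ and $\operatorname{tr}\Sigma\le1$ give

$$\dim\mathcal V\le\bar d,\qquad\|\theta^*-\bar\theta\|_S^2\le\Lambda B^2,\qquad\Lambda\|\Delta\|^2\le\|\Delta\|_S^2 .$$

Since $\bar\theta$ is feasible in step 5, strong convexity gives

$$\frac\gamma2\|\Delta\|_S^2\le\Big\langle\widetilde T-\sum_i\nabla\psi_i(\bar\theta),\Delta\Big\rangle .$$

The $i$th summand of step 4 equals $(1-b_i)T_i+b_i\nabla\psi_i(p_i)$ for some $b_i\in[0,1]$, with $b_i=0$ outside $\mathcal I$. So the right side is the sum of the following five terms. The bounds hold together with probability $1-O(\eta)$.

**Truncation.** By (7) and Cauchy–Schwarz,

$$\sum_i\langle\nabla\psi_i(\theta^*)-\nabla\psi_i(\bar\theta),\Delta\rangle\lesssim\sqrt\Lambda\,\|\Delta\|_S .$$

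**Sampling noise.** By Lemma A.3 with $w=\mathbf 1$ and $\beta=\Lambda$, and by (6), $\langle\xi,\Delta\rangle\lesssim\sqrt{\iota\Lambda}\,\|\Delta\|_S$.

**Noise removed by clipping.** Apply Lemma A.3 with $\beta=\Lambda$ to every nonzero $w\in\{-1,0,1\}^n$. Use $t=2\iota k$ when $w$ has $k$ nonzero entries. There are at most $(2n)^k\le e^{\iota k}$ such vectors, so the union bound costs $O(\eta)$. In particular the conclusion holds for the signs of $\langle\xi_i,\Delta\rangle$ on the random set $\mathcal I$. Therefore

$$-\sum_{i\in\mathcal I}b_i\langle\xi_i,\Delta\rangle\le\sum_{i\in\mathcal I}|\langle\xi_i,\Delta\rangle|\lesssim\sqrt{\frac{\bar d+\iota|\mathcal I|}K}\,\|\Delta\|_S\lesssim\sqrt\Gamma\,\|\Delta\|_S .$$

**Wrong centres.** By (7) and Lemma A.5,

$$\sum_{i\in\mathcal I}b_i\langle\nabla\psi_i(p_i)-\nabla\psi_i(\theta^*),\Delta\rangle\lesssim\sqrt{\iota\Gamma}\,\|\Delta\|_S .$$

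**Privacy noise.** By Lemma A.2 and (6),

$$6\tau\kappa\langle g,\Delta\rangle\le12B\tau\kappa\|Pg\|\lesssim\iota^{3/2}\sqrt{\log(1/\delta)}\,\frac{\sqrt{\bar d/K}}\epsilon\le\sqrt\iota\,\Gamma .$$

Together these give $\|\Delta\|_S^2\lesssim\sqrt{\iota\Gamma}\,\|\Delta\|_S+\sqrt\iota\,\Gamma$, so $\|\Delta\|_S^2\lesssim\iota\Gamma$. Add the bound on $\|\theta^*-\bar\theta\|_S^2$ and divide by $n$. ∎

### A.4 Estimation Error of Algorithm 2

All scales satisfy $\sqrt\lambda/2\le r\le B$. Since $\lambda\ge1/n$, we have $J+1\lesssim\iota$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) says that, in any seminorm $p$, the Euclidean unit ball has an $r$-cover of log-size $O\big((\mathbb E\,p(g)/r)^2\big)$, where $g$ is a standard Gaussian vector. Lemma A.2 gives $\mathbb E\max_i|g|_i\lesssim\sqrt\iota$. Combining this with the volume bound $(3B/r)^d$ and with $r^{-2}\le4/\lambda$, we get

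$$\log|\mathcal N_r|+\iota\lesssim\iota\min\{\bar d,r^{-2}\}.\tag{11}$$

**Definition A.6.** Call $(c,c',\Delta)$ *admissible* if $c,c'\in\mathcal N_r$, $\|\Delta\|\le2B$ and $\max_i|\Delta-(c'-c)|_i\le2r$. For such a triple put

$$w_i=\min\{1,\,r/|c'-c|_i\},\qquad W=\sum_iw_i^2|\Delta|_i^2 ,$$

and note that $w_i|\Delta|_i\le3r$. A list of rankings is *$r$-typical for $\theta$* if every admissible triple and every $\mathcal I\subseteq[n]$ satisfy

$$\Big|\sum_{i\notin\mathcal I}w_i\langle T_i-\nabla\psi_i(\theta),\Delta\rangle\Big|\le\frac\gamma4W+C_1R_r(|\mathcal I|),\qquad R_r(k)=\iota\Lambda+k\Big(r^2+r\sqrt{\iota/K}\Big).$$

Here $C_1$ is a sufficiently large constant that depends only on $B$.

**Lemma A.7.** *Rankings drawn with any parameter $\theta\in\Theta_B$ are $r$-typical for $\theta$ with probability at least $1-3e^{-2\iota}$.*

*Proof.* We may call the parameter $\theta^*$. The weights depend only on the pair $(c,c')$, and we take a union bound over these pairs. Write the sum over $i\notin\mathcal I$ as the full sum minus the sum over $\mathcal I$.

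For the full sum, use Lemma A.3 with $\beta=\Lambda$ and $t=2\log|\mathcal N_r|+2\iota$. By (11) and (6), its absolute value is

$$O\Big(\sqrt{\iota\Lambda(W+\Lambda)}\Big)\le\frac\gamma4W+O(\iota\Lambda).$$

For a set $\mathcal I$ of size $k\ge1$, use Lemma A.3 with the weights restricted to $\mathcal I$, with $\beta=kr^2$ and $t=2\log|\mathcal N_r|+3\iota k$. The minimum in that lemma is at most $\min\{d,r^{-2}\}\le4\bar d$. Its last factor is at most $(9+4B^2)kr^2$. So the sum over $\mathcal I$ has absolute value

$$\lesssim r\sqrt k\,\sqrt{\frac{\iota(\bar d+k)}K}\le\frac{\iota\bar d}K+kr^2+kr\sqrt{\frac\iota K}\le R_r(k).$$

The total failure probability is at most $e^{-2\iota}+\sum_{k\ge1}n^ke^{-3\iota k}\le3e^{-2\iota}$. ∎

*Proof of the error bound in Theorem 4.2.* With probability $1-O(\eta)$, the data are $r_j$-typical for $\theta^*$ at every scale. Fix $r=r_j$, let $c\in\mathcal N_r$ cover $\theta^*$, and put $c'=c_j$. Then $s_j(c)=0$. By (11) and the standard guarantee of the exponential mechanism, except with probability $e^{-2\iota}$,

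$$k:=s_j(c')\lesssim\frac{\iota^2}\epsilon\min\{\bar d,r^{-2}\}.$$

Now $r^2\min\{\bar d,r^{-2}\}\le1$ and $r\min\{\bar d,r^{-2}\}\le\sqrt{\bar d}$. So (6) gives $R_r(k)\lesssim\iota^{5/2}\Lambda$.

By the definition of $k$, changing a set $\mathcal I$ of $k$ rankings makes the data $r$-typical for some $\theta'\in\Theta_B$ covered by $c'$. The triple $(c,c',\Delta)$ with $\Delta=\theta'-\theta^*$ is admissible. Apply typicality to both datasets and subtract the two sums. The $T_i$ with $i\notin\mathcal I$ cancel. Using $w_i\ge w_i^2$ and $\nabla^2\psi_i\succeq\gamma\Sigma_i$, we obtain

$$\gamma(W-9kr^2)\le\sum_{i\notin\mathcal I}w_i\langle\nabla\psi_i(\theta')-\nabla\psi_i(\theta^*),\Delta\rangle\le\frac\gamma2W+2C_1R_r(k).$$

Hence $W\lesssim\iota^{5/2}\Lambda$.

If $|c'-\theta^*|_i>4r$, then $|c'-c|_i>3r$. In that case $|\Delta|_i\ge|c'-c|_i/3$, so $w_i|\Delta|_i\ge r/3$. At most $9W/r^2$ raters are of this kind. Thus the objective of step 4 is $O(\iota^{5/2}\Lambda)$ at $\theta^*$, and therefore also at $\hat\theta$.

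By the triangle inequality, the count $N_j=\#\{i:|\hat\theta-\theta^*|_i>8r_j\}$ is $O(\iota^{5/2}\Lambda/r_j^2)$. Since $N_0=0$,

$$\|\hat\theta-\theta^*\|_S^2\le64nr_J^2+\sum_{j=1}^J(16r_j)^2N_j\lesssim\iota^{7/2}\Lambda.\qquad∎$$

### A.5 Pessimistic Policy Optimization

The following argument is that of Zhu et al. (2023).

**Lemma A.8.** *If $M\succeq\Sigma+\lambda I$ and $\|\hat\theta-\theta^*\|_M\le F$, then Algorithm 3 satisfies $V(\pi)-V(\hat\pi)\le2F\,\mathcal C_\lambda(\pi)$ for every $\pi$.*

*Proof.* Let $\widehat V$ be the objective of Algorithm 3. Cauchy–Schwarz gives $0\le V(\pi)-\widehat V(\pi)\le2F\|\mu(\pi)\|_{M^{-1}}$ for every $\pi$. So $V(\hat\pi)\ge\widehat V(\hat\pi)\ge\widehat V(\pi)\ge V(\pi)-2F\,\mathcal C_\lambda(\pi)$. ∎

To obtain (5), let $F^2$ be the bound of Theorem 4.1 or 4.2 plus $4B^2\lambda$. Suboptimality never exceeds $B$, and $\lambda\ge1/n$. So taking $\eta=1/n$ gives the upper bound on $\mathfrak R_{\rm jud}$ when $\lambda\le1$. When $\lambda>1$, any fixed policy gives it.

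### A.6 Lower Bound

All our lower bounds use the same two components.

**Queries.** For $\|x\|\le1$, the query $q(x)$ has its own state, with $\lceil K/2\rceil$ actions of feature $x/2$ and $\lfloor K/2\rfloor$ actions of feature $-x/2$. At least half of the pairs are mixed, so $\Sigma_i\succeq\frac12xx^\top$.

The law $P_z$ of the ranking depends only on $z=\langle\theta^*,x\rangle$. A Plackett–Luce ranking is a sequence of softmax choices. Replacing $z$ by $-z$ shifts the rewards by amounts in $[-|z|,|z|]$. By Hoeffding's lemma, each choice then contributes at most $z^2/2$ to the KL divergence. The chain rule and Pinsker's inequality give

$$\mathrm{TV}\big(P_z^{\otimes m},P_{-z}^{\otimes m}\big)\le\tfrac12|z|\sqrt{mK}.\tag{12}$$

**The test state.** Given $k\le d$ and $1\le m\le n$, put $a=\frac12\sqrt{m/n}$ and $v=0$. Let $\rho$ be concentrated on one further state. Its actions are the vectors $f\in[-1,1]^k$, with features $af/\sqrt k\in\mathbb R^k\subseteq\mathbb R^d$. We identify a policy with its action $f$ at this state.

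**Lemma A.9.** *For every $k\in[d]$, $\ \mathfrak R_{\rm jud}^2\gtrsim\min\{1/k,\ m_k/n\}$, where $m_k=\max\{k/K,\ 1/\epsilon,\ \sqrt{k/K}/\epsilon\}$.*

*Proof.* The case $k>n$ follows from the case $k=1$, so assume $k\le n$. Set $m=\lfloor\min\{n/k,m_k\}\rfloor\ge1$. For each $j\le k$, give $q(e_j)$ to $m$ raters. Give $q(0)$ to the rest. Let $\theta^*=b/\sqrt k$, with $b$ uniform on $\{\pm1\}^k$.

The action $b$ is optimal and has $\mathcal C_0^2\le2a^2n/m\le1$. Moreover, $\mathrm{SubOpt}(f)=\frac ak\sum_j(1-b_jf_j)$.

We claim that flipping $b_j$ changes the law of the output by at most $3/4$ in total variation. If $m\le k/K$, this follows from (12).

Otherwise $m\le\max\{1,\sqrt{k/K}\}/\epsilon$. By (12), we can couple each of the $m$ affected rankings so that it changes with probability at most $\min\{1,\sqrt{K/k}\}$. The expected number of changes is then at most $\min\{n,1/\epsilon\}$. Applying Definition 2.2 to an event and to its complement shows that one change moves the law of the output by at most

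$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta .$$

The total is at most $1/2+n\delta\le3/4$, which proves the claim.

It follows that $\mathbb E\,b_jf_j\le3/4$ for each $j$. Hence $\mathbb E\,\mathrm{SubOpt}\ge a/4$. ∎

Apply the lemma with

$$k=\min\big\{d,\lceil\sqrt{nK}\rceil\big\},\qquad k=1,\qquad k=\min\big\{d,\lceil(\epsilon n\sqrt K)^{2/3}\rceil\big\}.$$

Up to constants, these choices give the three terms of (4), each truncated at $1$. This completes the proof of Theorem 4.3. ∎

## B Proofs for Private Queries

In Sections B.1 and B.2, $\lambda=\lambda_{\rm rec}\le1$, and $S,\Lambda,\bar d$ are defined as before. Each of the two releases has budget $(\epsilon/2,\delta/2)$, and $\kappa_N$ refers to this budget.

### B.1 Private Reward Estimation

Let $\ell=\sum_i\ell_i$. We first find $\hat\theta\in\Theta_B$ such that, with probability $1-O(\eta)$,

$$\ell(\hat\theta)-\ell(\theta^*)\le\widetilde O(\Lambda).\tag{13}$$

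We use versions of two mechanisms of Bassily et al. (2014).

**The case $\delta>0$.** Starting from $\theta_1=0$, run $N=n^2$ steps of projected gradient descent on $\Theta_B$. Use the noisy gradients $G_t=\nabla\ell(\theta_t)+\varsigma g_t$, where $\varsigma=2\kappa_N$ and the $g_t$ are standard Gaussian vectors. Use the step size $\omega=1/(\varsigma\sqrt{d\iota N})$, and return the average iterate. Fact 2.4 gives privacy.

Convexity and the usual regret bound give

$$\ell(\hat\theta)-\ell(\theta^*)\le\frac{B^2}{2\omega N}+\frac\omega2\max_t\|G_t\|^2+\frac\varsigma N\sum_t\langle g_t,\theta^*-\theta_t\rangle .$$

Since $\|\nabla\ell\|\le n\le\varsigma$, Lemma A.2 gives $\max_t\|G_t\|^2\lesssim\varsigma^2d\iota$. The last sum is a martingale whose increments are conditionally Gaussian with variance at most $4B^2$, so it is $O(\sqrt{N\iota})$. The total is $O(\varsigma\sqrt{d\iota/N})=\widetilde O(\sqrt d/\epsilon)$.

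**The case $\delta=0$.** Draw $\hat\theta$ from the density on $\Theta_B$ proportional to $\exp(-\epsilon\ell(\theta)/(8B))$. Replacing a record changes $\ell$ by at most $2B$, so this is $\epsilon/2$-private. The ball $(1-\frac1n)\theta^*+\frac1n\Theta_B$ has relative volume $n^{-d}$, and on it $\ell\le\ell(\theta^*)+2B$. So, with probability at least $1-e^{-\iota}$,

$$\ell(\hat\theta)-\ell(\theta^*)\le2B+\frac{8B}\epsilon(d\log n+\iota).$$

This proves (13) in both cases. Put $\Delta=\hat\theta-\theta^*$. By (8), and by Lemma A.3 with $w=\mathbf 1$ and $\beta=\Lambda$,

$$\frac\gamma2\|\Delta\|_S^2\le\widetilde O(\Lambda)+O\Big(\sqrt{\iota\Lambda\big(\|\Delta\|_S^2+\Lambda\big)}\Big).$$

Therefore $\|\Delta\|_\Sigma^2=\widetilde O(\lambda)$.

### B.2 Private Covariance

Replacing a record changes $S$ by at most $2$ in trace norm, and hence also in Frobenius norm. We release $S+G$, where $G$ is symmetric noise.

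**The case $\delta>0$.** Add independent Gaussian noise with standard deviation $2\kappa_1$ to each entry, and symmetrize. The standard bound for Gaussian matrices gives $\|G\|_{\rm op}\lesssim\kappa_1(\sqrt d+\sqrt\iota)$ with probability $1-O(\eta)$.

**The case $\delta=0$.** Draw $G$ from the density proportional to $\exp(-\epsilon\|G\|_{\rm tr}/4)$ on symmetric matrices. This is $\epsilon/2$-private. It is the mechanism of Hardt and Talwar (2010) for the trace norm, which d'Orsi and Novikov (2025) use for covariance estimation. We prove the bound that we need.

In random order, the eigenvalues of $\epsilon G/4$ have joint density proportional to $\prod_{j<k}|x_j-x_k|\,e^{-\sum_j|x_j|}$. Given the others, one eigenvalue therefore has density proportional to $|p(x)|e^{-|x|}$, where $p$ is a polynomial of degree $d-1$. Normalize $p$ so that $\max_{[-d,d]}|p|=1$.

The Markov brothers' inequality gives $|p'|\le d$ on $[-d,d]$, so $\int|p(x)|e^{-|x|}\,dx\ge e^{-d}/(4d)$. Chebyshev's growth bound gives $|p(x)|\le(2|x|/d)^d$ for $|x|\ge d$. For such $x$, the conditional density is at most

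$$4d\,(2e|x|/d)^d\,e^{-|x|}.$$

This is below $e^{-|x|/2}$ once $|x|$ exceeds a constant multiple of $d$. A union bound over the eigenvalues gives $\|G\|_{\rm op}\lesssim(d+\iota)/\epsilon$ with probability $1-O(\eta)$.

*Proof of Theorem 4.4.* In both cases there is a known $\nu=\widetilde O(\lambda)$ such that $\|G\|_{\rm op}\le n\nu$ with probability $1-O(\eta)$. Set $M=(S+G)/n+(\nu+\lambda)I$, and replace it by $I$ if it is not positive definite. On the event just described,

$$\Sigma+\lambda I\preceq M\preceq\Sigma+(2\nu+\lambda)I .$$

Section B.1 and $\|\Delta\|\le2B$ give $\|\Delta\|_M^2=\widetilde O(\lambda)$. Lemma A.8 then gives (5), and privacy follows by composition. ∎

### B.3 Lower Bounds

*Proof of Theorem 4.5.* The upper bound follows from Theorem 4.4, as in Section A.5. Record privacy implies judgement privacy, so $\mathfrak R_{\rm rec}^2\gtrsim\min\{1,\lambda_0+1/n\}$. It remains to show that $\mathfrak R_{\rm rec}^2\gtrsim m/n$, where

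$$m=\Big\lfloor\tfrac1{40}\min\{n,\sqrt d/\epsilon\}\Big\rfloor\ \text{ if }\delta>0,\qquad m=\big\lfloor\min\{n,d/(8\epsilon)\}\big\rfloor\ \text{ if }\delta=0 .$$

If $m=0$, the term $1/n$ already suffices, so assume $m\ge1$.

Use the test state of Section A.6 with $k=d$. The bandit contains the states of $q(0)$ and of $q(x)$ for all $x\in\{\pm d^{-1/2}\}^d$, so it does not depend on the data. Given $X\in\{\pm1\}^{m\times d}$, assign $q(X_i/\sqrt d)$ to rater $i\le m$, and $q(0)$ to the others.

The action $\bar X=\frac1m\sum_iX_i$ has $\mathcal C_0\le1$, because every $u$ satisfies

$$\Big\langle\frac{a\bar X}{\sqrt d},u\Big\rangle^2\le\frac{a^2}m\sum_{i\le m}\Big\langle\frac{X_i}{\sqrt d},u\Big\rangle^2\le\|u\|_\Sigma^2 .$$

Fix a number $z$. Let $f=f(X)$ be the algorithm's output when the first $m$ rankings are drawn from $P_z$ and the rest from $P_0$. These laws do not depend on $X$, so $f$ is $(\epsilon,\delta)$-private in the rows of $X$.

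**The case $\delta=0$.** Let $b$ be uniform on $\{\pm1\}^d$. Take every row of $X$ equal to $b$, with $\theta^*=b/\sqrt d$ and $z=1$. Then $\bar X=b$ is optimal. Compare with a fixed input by group privacy, and average over $b$. This gives

$$\mathbb Ee^{\langle f,b\rangle/2}\le e^{m\epsilon}e^{d/8}\le e^{d/4}.$$

By Jensen's inequality, $\mathbb E\langle f,b\rangle\le d/2$. So $\mathbb E\,\mathrm{SubOpt}\ge a/2$.

**The case $\delta>0$: the instance.** Take $z=1/3$. Draw $p_1,\dots,p_d$ independently. Each equals $+1$ or $-1$ with probability $1/4$ apiece, and otherwise has the arcsine density $1/(\pi\sqrt{1-p^2})$ on $(-1,1)$. Given $p$, let the $X_{ij}$ be independent signs with means $p_j$.

Let $U=\{j:|p_j|=1\}$. On the event $E=\{|U|\ge d/9\}$, define

$$\theta^*=\frac{\sqrt d}{3|U|}\sum_{j\in U}p_je_j .$$

Then $\|\theta^*\|\le1$, and $\langle\theta^*,X_i/\sqrt d\rangle=1/3$ for all $i\le m$. So the rankings have the correct law. The action $\bar X$ is optimal, because $\bar X_j=p_j$ for $j\in U$. Thus on $E$ the instance is allowed in Definition 2.3, and

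$$\mathrm{SubOpt}(f)=\frac a{3|U|}\sum_{j\in U}(1-p_jf_j)\ge\frac a{3d}\sum_{j\in U}(1-p_jf_j).\tag{14}$$

**Accuracy forces correlation with the rows.** Put $\zeta_{ij}=(X_{ij}-p_j)/\sqrt{1-p_j^2}$ for $j\notin U$, and $\zeta_{ij}=0$ for $j\in U$. The function $\varphi_j(t)=\mathbb E[f_j\mid p_j=t]$ is a polynomial. Differentiating the likelihood of column $j$ gives, for $|t|<1$,

$$(1-t^2)\varphi_j'(t)=\mathbb E\Big[f_j\sum_i(X_{ij}-t)\ \Big|\ p_j=t\Big].$$

Integrating against the law of $p_j$ yields

$$\mathbb E\Big[f_j\sum_i\zeta_{ij}\Big]=\frac{\varphi_j(1)-\varphi_j(-1)}{2\pi}=\frac2\pi\,\mathbb E\big[\mathbf 1_{j\in U}\,p_jf_j\big].\tag{15}$$

**Privacy limits this correlation.** Fix $i$ and let $Z=\langle f(X),\zeta_i\rangle$. Let $Z'=\langle f(X'),\zeta_i\rangle$, where $X'$ is $X$ with row $i$ redrawn given $p$. Given $p$, the coordinates of $\zeta_i$ are independent, centred, of variance at most $1$, and independent of $f(X')$. So the positive and negative parts of $Z'$ satisfy $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt d/2$.

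Both $|Z|$ and $|Z'|$ are at most $\sum_j|\zeta_{ij}|$, which has mean at most $d$. Apply privacy conditionally on $(p,X,X')$ and integrate the tails. This gives

$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++\delta d,\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--\delta d .$$

Hence $\mathbb EZ\le\sinh(\epsilon)\sqrt d+2\delta d\le2\epsilon\sqrt d+2\delta d$.

**Combining the bounds.** Sum (15) over $j$. By the choice of $m$ and $\delta\le1/(4n)$,

$$\mathbb E\sum_{j\in U}p_jf_j\le\pi m\big(\epsilon\sqrt d+\delta d\big)\le\frac{\pi d}{32}<\frac d{10}.$$

We have $\mathbb E|U|=d/2$, and outside $E$ the sum $\sum_{j\in U}(1-p_jf_j)$ is at most $2d/9$. Therefore

$$\mathbb E\Big[\mathbf 1_E\sum_{j\in U}(1-p_jf_j)\Big]\ge\frac d2-\frac d{10}-\frac{2d}9\ge\frac d6 .$$

By (14), some allowed instance has $\mathbb E\,\mathrm{SubOpt}\ge a/18$. Since $a^2=m/(4n)$, both cases give $\mathfrak R_{\rm rec}^2\gtrsim m/n$. ∎

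## C Proofs for General MDPs

*Proof of Theorem 5.1.* Trajectory features satisfy $\|\Phi\|\le1/2$. The total reward of a trajectory is $\langle H\theta^*,\Phi\rangle$, and $H\theta^*\in\Theta_{HB}$. The estimation proofs use only these properties and the Plackett–Luce model. Lemma A.8 uses only that $V(\pi)$ is the inner product of the parameter with a known vector $\mu(\pi)$. So the upper bounds hold with $B$ replaced by $HB$.

For the lower bounds, turn each hard bandit into an MDP. After the first action, the process enters a state that repeats that action's feature vector for the remaining steps. Divide the parameter by $H$. The trajectory features, ranking laws, coverage coefficients and values are then those of the original bandit. ∎
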